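# Robust Distortion-free Watermarks with Sublinear Detection Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of detecting a robust watermark that leaves $T$ responses of a language model statistically undistorted. The detector of Kuditipudi, Thickstun, Hashimoto and Liang takes time at least linear in $T$, and they ask whether the tension between detection cost, robustness and distortion is fundamental.

For text with $h$ nats of clipped entropy per token, we construct a stateless, model-agnostic watermark that survives any $\varepsilon$ fraction of adversarial edits, provided $\rho=\varepsilon\ln(e/h)/h$ is below an absolute constant. Its detection time grows as $T^{O(\rho)}$, and it uses no cryptographic assumption.

This exponent has the optimal order for schemes with a uniformly random key. If the generator is stateless and reads $T^{o(1)}$ key bits, as ours does, then even an adaptive detector must read $T^{\Omega(\rho)}$ key bits on texts of length $T^{o(1)}$. With no restriction on the generator, it must still read $T^{\Omega(\varepsilon/h)}$.

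## 1 Introduction

A watermark lets the provider of a language model recognize the model's output after a user has edited and published it. One key may have to serve billions of responses, so it matters how the guarantees scale with the number $T$ of responses. We ask for four properties:

1. **Distortion-free:** the $T$ responses are jointly close in distribution to ordinary samples.
2. **Agnostic:** the detector needs neither the model nor the prompt.
3. **Robust:** detection survives cropping and a constant fraction of edits.
4. **Scalable:** the cost of detection grows slowly with $T$.

Kuditipudi et al. [KTHL23] formulate the first three. They sample text from a random position in a key sequence of length $n$, and detect by aligning the text against every position. For responses of $m$ tokens they take $n=\omega(mT^2)$, or $n=mT$ if the provider keeps state, and detection time is linear in $n$. Their Section 4.1 leaves open whether such a trade-off is unavoidable.

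We show that a polynomial dependence on $T$ is unavoidable, but that its exponent is proportional to the edit rate. The table compares the guarantees for text of watermark potential $\alpha$, the entropy measure of [KTHL23]. There $k$ is their block size, which must be $\Omega(\log n)$ for their bound to be nontrivial.

| | [KTHL23, §2.2 and §2.4.1] | Theorem 1 |
|---|---|---|
| Growth of detection time in $T$ | $T^2$, or $T$ with state | $T^{O(\varepsilon\ln(e/\alpha)/\alpha)}$, without state |
| Edit rate covered by the proof | $O(1/\log k)$ | $\Omega(\alpha/\ln(e/\alpha))$ |
| Exponent in the $p$-value bound | order $\alpha^2k$ at best | order $\alpha m$ |
| Edits may depend on the key | no | yes |
| Model calls per token | $1$ | $\mathrm{poly}(1/\alpha)$ |

Our generator lets the text choose its own position in the key. It samples a short unwatermarked *header*, computes a *label* from it, and watermarks the following *body* with the part of the key that the label points to.

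The label must be unpredictable, so that no part of the key is used twice. It must also be easy to guess from an edited header. We obtain both properties from a partition of strings into small cells such that every edit ball meets few cells. Each edit then multiplies the detector's work by only $\mathrm{poly}(1/h)$, however long the header and however large the vocabulary.

Section 2 states the results and analyzes the construction. Section 3 discusses their limits. The longer proofs are in the appendices.

### 1.1 Related work

Early watermarks seed the sampler with a hash of a few preceding tokens [KGW+23, Aar23]. Christ, Gunn and Zamir [CGZ24] remove the resulting distortion by waiting until the seed has enough entropy, but one edit then destroys the seed. Our division into headers and bodies is their idea.

Pseudorandom codes [CG24] give robust watermarks with fast detection against computationally bounded users, under specific hardness assumptions. Golowich and Moitra [GM24] handle adversarial edits over large alphabets, and Christ et al. [CGG+25] do so over small alphabets under the permuted codes conjecture. Under the same conjecture, Mazor, Morgan and Pass [MMP26] tolerate an $\tilde\Theta(h^4)$ fraction of edits when an $h$ fraction of tokens carry a bit of entropy. Like [GM24, MMP26], we hash tokens to a smaller alphabet. Our guarantees are unconditional and hold against unbounded users.

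Without such structured assumptions, the closest constructions concern uniformly random codewords. Ghentiyala and Guruswami [GG25] tolerate any $o(1)$ rate of random substitutions using a pseudorandom function. Wang, Wang, Yu and Zheng [WWYZ27] tolerate any $o(1)$ rate of adversarial edits by enumerating an edit ball around the seed. For binary strings at a constant edit rate, that enumeration would cost $T^{\Theta(\varepsilon\log(1/\varepsilon))}$. We remove the factor $\log(1/\varepsilon)$ and treat arbitrary language models.

Garg, Gunn and Wang [GGW25] and Döttling, Müller and Rajasree [DMR25] use hypercontractivity to rule out binary pseudorandom codes for constant noise built from random oracles. The argument of [GGW25] is quantitative: for uniform bits, it gives a polynomial lower bound on the larger of the encoder's and the decoder's query counts. We follow its outline, including the heavy-query technique of [IR89, BM09]. Our additions are a bound on the detector alone, valid for unrestricted generators, and the optimal dependence on the entropy.

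Our partition adapts the random-shift clustering of Miller, Peng and Xu [MPX13], which Filtser [Fil20] used to build sparse partitions. Assigning a point to one cell and searching many cells is familiar from near-neighbor search [Pan06]. Our sampler applies exponential minimum sampling [Aar23] to several candidate continuations, following Bahri and Wieting [BW24].

## 2 Methodology and theoretical analysis

Let $\mathcal V$ be a vocabulary of size $N\ge2$. A language model $p$ gives a distribution $p(\cdot\mid y_{<i})$ for each next token, and we regard the prompt as part of $p$. Responses have $m$ tokens. The protocol is:

0. The provider and the detector share a key $\xi$, a string of independent uniform bits.
1. The user chooses a model $p$.
2. The provider returns $Y=\mathtt{generate}(p,\xi)$, using private randomness as well as the key.
3. The user publishes a text $\tilde Y$ of at most $2m$ tokens.
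4. The detector reports $\hat p=\mathtt{detect}(\tilde Y,\xi)$.

### 2.1 Protocol details

Both algorithms have random access to the key. A generator is *stateless* if it remembers nothing between calls.

**Definition 1.** A watermark is *$(T,\delta)$-distortion-free* if, for every user who adaptively chooses $T$ models, the transcript is within total variation distance $\delta$ of the transcript under ordinary sampling.

Let $\mathrm{ed}(x,z)$ be the least number of insertions and deletions turning $x$ into $z$. A substitution counts as two edits. Cutting an optimal alignment gives the *splitting property*: if $x=x^1\cdots x^B$, then $z=z^1\cdots z^B$ for some strings $z^i$ with $\sum_i\mathrm{ed}(x^i,z^i)\le\mathrm{ed}(x,z)$.

The constants $c,C,C_1,C_2$ and those in $O(\cdot)$ are absolute. We write $C_\varepsilon$ for a quantity that depends only on $\varepsilon$.

### 2.2 Terminology and main results

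Fix $h\in(0,1]$ and an edit rate $\varepsilon>0$, and put
$$\kappa=\ln(e/h),\qquad \rho=\varepsilon\kappa/h .$$

**Definition 2** (rich text). The *weight* of token $i$ of a response $y$ is $\min\{\ln(1/p(y_i\mid y_{<i})),\kappa\}$. A substring of $y$ is *$h$-rich* if its tokens have average weight at least $h$.

The watermark potential of [KTHL23] is the average of $1-p(y_i\mid y_{<i})$. This quantity never exceeds the token's weight, so text of potential at least $h$ is $h$-rich.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds whenever $\rho\le c$. Let $m,T\ge1$, $\delta\in(0,1)$ and*
$$\Lambda=\ln\frac{e\,mT\log_2(2N)}{\delta h}.$$
*There is a watermark with a stateless generator and an agnostic detector that has these properties.*

1. *(Distortion.) A single response is an exact sample from the model, and the watermark is $(T,\delta)$-distortion-free.*
2. *(Validity.) If $\tilde Y$ is independent of the key, then $\mathbb P(\hat p\le a)\le a$ for all $a\ge0$.*
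3. *(Robustness.) Fix a model, a response $y$ of positive probability, and an $h$-rich substring $y'$ of $y$ of length $m'\ge C\Lambda/h$. Given $Y=y$, with probability at least $1-e^{-chm'}$, every text $\tilde Y$ containing a substring within edit distance $\varepsilon m'$ of $y'$ receives $\hat p\le e^{-chm'}$.*
4. *(Cost.) For some $\Pi=\mathrm{poly}(m,\log N,1/h,\Lambda)$, the detector reads at most $\Pi\,(T/\delta)^{C\rho}$ key bits and runs in time $C_\varepsilon\Pi\,(T/\delta)^{C\rho}$. The generator reads at most $\Pi$ key bits, runs in time $C_\varepsilon\Pi N$, and makes $\mathrm{poly}(1/h)$ model calls per token in expectation. The key has at most $\Pi T^2/\delta$ bits.*

Part 3 holds for all edited texts simultaneously. It therefore covers an editor who knows the key.

For the converse, take $\mathcal V=\{0,1\}$ and a detector that accepts or rejects. Call a watermark *reliable* if the following conditions hold whenever it is queried $T$ times on a model all of whose responses are $h$-rich.

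- **(D)** The responses are jointly within total variation distance $0.01$ of independent samples.
- **(S)** Every fixed text of length $m$ is accepted with probability at most $0.01$.
- **(R)** Each response is accepted with probability at least $0.95$ after any randomized attack that sees only that response and makes at most $\varepsilon m$ edits.

**Theorem 2.** *There is a constant $c>0$ such that the following holds. Let $h\le1/8$ and $m\ge\kappa/h$. Suppose a reliable watermark, with a key of any finite length, has a detector that adaptively reads at most $Q$ key bits. The detector may know the model. Then $\rho<8$, and:*

1. *For every generator, even a stateful one that reads the whole key, $Q\ge c\,T^{c\varepsilon/h}/m$.*
2. *If the generator is stateless and reads at most $Q'\ge1$ key bits per response, then $Q\ge c\,T^{c\rho}/(2Q')^{2\kappa}$.*

To compare the theorems, fix $h\le1/8$ and $\varepsilon$ with $\rho\le c$, and let $T\to\infty$ with $C\Lambda/h\le m\le T^{o(1)}$. For $C$ large enough, the watermark of Theorem 1 is reliable if we take $\delta=0.01$ and accept when $\hat p\le0.01$. Its generator reads $T^{o(1)}$ bits. Among stateless watermarks whose generators read $T^{o(1)}$ bits, the optimal detection cost is therefore
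$$T^{\Theta(\varepsilon\ln(e/h)/h)} .$$
The range of edit rates in Theorem 1 is also optimal up to a constant factor.

We prove Theorem 2 in Appendix C. The rest of this section proves Theorem 1.

### 2.3 Watermarking via sparse partitions

For a large constant $C_1$, set
$$P=4\lceil C_1\Lambda/\kappa\rceil,\qquad w=656\,\kappa P/h,\qquad k_*=\lfloor\varepsilon w\rfloor .$$
Since $\Lambda\ge\kappa\ge1$, we have $P\ge4C_1$ and $4C_1\Lambda\le\kappa P\le8C_1\Lambda$. We choose $c$ after $C_1$, small enough that $k_*\le656\rho P\le P/4$.

Parse a response from left to right into *pieces*. A piece ends as soon as its total weight reaches $40\kappa$, in which case it is *complete*, or when the response ends. A complete piece has weight below $41\kappa$. Its probability given the preceding text is at most $e^{-40\kappa}$.

Group the pieces into consecutive *frames* of $2P$ pieces. The first $P$ pieces of a frame form its *header* and the rest form its *body*. A header is *short* if it consists of $P$ complete pieces and has at most $w$ tokens. This parsing depends only on the response and the model.

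#### 2.3.1 Labelling a header

Let $q$ be the power of two in $[4e^\kappa,8e^\kappa)$, let $\Sigma$ be an alphabet of size $q$, and let $b=\min\{\lceil\varepsilon^{-2}\rceil,\lfloor w\rfloor\}$. The lemmas of this subsection are proved in Appendix A.

**Lemma 1** (sparse partition). *There is a map $\pi:\Sigma^b\to\Sigma^b$ with two properties.*

1. *Every fiber of $\pi$ has at most $e^{hb/100}$ elements.*
2. *For every $z\in\Sigma^*$ and integer $k\ge0$, the set*
$$\mathcal N(z,k)=\{\pi(x):x\in\Sigma^b,\ \mathrm{ed}(x,z)\le k\}$$
*has at most $b\,e^{O(\kappa(k+1))}$ elements.*

An edit ball of small radius $k$ can contain $b^{\Omega(k)}$ strings. In Lemma 1 the factor $b$ appears only once, and this is what makes the exponent of Theorem 1 linear in $\varepsilon$.

Fix a public family $\mathcal G$ of $O((q\log_2N)^2)$ maps $g:\mathcal V\to\Sigma$ such that any two distinct tokens collide under at most a $2/q$ fraction of the maps. For example, view a token $v$ as a binary polynomial of degree below $\lceil\log_2N\rceil$. Map it to the first $\log_2q$ bits of $a'v(a)$, where $a,a'$ range over the smallest binary field of size at least $q\lceil\log_2N\rceil$. We apply these maps to strings token by token.

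Call $g$ *faithful* for a header if
$$\sum_{i\in\text{header}}\ln\frac1{p(\{v:g(v)=g(y_i)\}\mid y_{<i})}\ \ge\ 20\kappa P. \tag{1}$$
To label a short header of length $\lambda$, take the first faithful $g$ and apply it to the header. Cut the result into chunks $x^1,\dots,x^B$ of length $b$, padding the last with a fixed symbol. The *label* is
$$(g,\lambda,\pi(x^1),\dots,\pi(x^B)).$$

**Lemma 2** (labels are unpredictable). *Every short header has a faithful $g$. For any model, preceding text and label $\ell$, a header sampled from the model is short with label $\ell$ with probability at most $e^{-6\kappa P}$.*

**Lemma 3** (labels are recoverable). *From a text $\tilde y$ of length at most $2m$, without the model or the key, one can compute a list $\mathcal L(\tilde y)$ that contains the label of every short header within edit distance $k_*$ of a substring of $\tilde y$. Its size is at most*
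$$\big(mP\log_2(2N)/h\big)^{C_2}\,e^{C_2\rho\kappa P}, \tag{2}$$
*where $C_2$ does not depend on $C_1$. The running time is at most $C_\varepsilon\Pi$ times (2).*

The first factor in (2) is at most $(Pe^\Lambda)^{C_2}$. Taking $C_1$ large and then $c$ small, we obtain both
$$|\mathcal L(\tilde y)|\le e^{\kappa P}\qquad\text{and}\qquad|\mathcal L(\tilde y)|\le\Pi\,(T/\delta)^{C\rho}. \tag{3}$$

#### 2.3.2 Watermarking a body

Let $M=\lceil e^{40\kappa}\rceil$, and let $\gamma$ be the power of two in $(e^{-30\kappa}/2,\,e^{-30\kappa}]$. A *coloring* declares each string of at most $2m$ tokens green with probability $\gamma$, independently on any $M$ distinct strings.

A coloring needs only $\Pi$ uniform bits. Encode strings injectively in a binary field with $2^{O(m\log N+\kappa)}$ elements, and evaluate a random polynomial of degree below $M$. A string is green if the first $\log_2(1/\gamma)$ bits of its value vanish.

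Given a coloring and the model's distribution $\mu$ over the next piece, the *decoder* proceeds as follows.

1. Draw $M$ independent pieces from $\mu$. Let $n_z$ be the number equal to $z$.
2. Put $\tau=-\ln(1-\gamma)$. For each $z$ with $n_z>0$, privately draw a standard exponential $E_z$, conditioned on $E_z\le\tau$ if $z$ is green and on $E_z>\tau$ otherwise.
3. Output $Z=\arg\min_zE_z/n_z$.

**Lemma 4.** *Over a fresh coloring, $Z\sim\mu$. For each complete piece $z$ with $\mu(z)>0$, we have $\mathbb P(z\text{ is not green}\mid Z=z)\le e^{-8\kappa}$.*

A *row* is a sequence of $P$ independent colorings. A row *matches* a text if some window of at most $2w$ tokens contains disjoint substrings $z_1,\dots,z_{P/2}$, in this order, such that for some $i_1<\dots<i_{P/2}$, each $z_a$ is green under coloring $i_a$. A dynamic program over the window, the current position and the current coloring decides this in polynomial time.

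**Lemma 5.** *A random row matches a fixed text of length at most $2m$ with probability at most $2m\,e^{-5\kappa P}$.*

Lemmas 4 and 5 are proved in Appendix B.

#### 2.3.3 Generation and detection

Let $n$ be the least power of two with $n\ge mT^2/\delta$. The key consists of $m$ tables of $n$ independent rows each, together with an independent hash function $\psi$ from labels to $[n]$, drawn from a pairwise independent family.

**Algorithm 1** ($\mathtt{generate}$). For $j=1,2,\dots$, stopping once $m$ tokens have been produced:

1. Sample the header of frame $j$ directly from the model.
2. If the header is not short, sample the body directly from the model.
3. Otherwise compute its label $\ell$ and open row $\psi(\ell)$ of table $j$. Produce the $i$th piece of the body with the decoder, using the $i$th coloring of that row.

**Algorithm 2** ($\mathtt{detect}$). On input $\tilde y$:

1. Compute $\mathcal L(\tilde y)$.
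2. Let $S$ be the number of $j\in[m]$ such that, for some $\ell\in\mathcal L(\tilde y)$, row $\psi(\ell)$ of table $j$ matches $\tilde y$.
3. Return $\hat p=e^{-\kappa PS}$.

*Proof of Theorem 1, parts 2 and 4.* Fix $\tilde y$ and $\psi$. The tables are independent. By (3) and Lemma 5, each contributes to $S$ with probability at most $2me^{-4\kappa P}$. Hence, for every integer $s\ge1$,
$$\mathbb P(S\ge s)\le(2m^2e^{-4\kappa P})^s\le e^{-\kappa Ps},$$
which proves part 2.

The detector tests at most $m|\mathcal L(\tilde y)|$ rows, the generator opens at most $m$, and the key holds $mn$. With Lemma 3 and (3), this gives the time and key bounds after enlarging $\Pi$. Each of the decoder's $M$ candidates has the same distribution as its output. The expected number of model calls per response is therefore at most $Mm$. ∎

### 2.4 Handling multiple queries

Distortion can arise only when a row is opened twice.

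*Proof of Theorem 1, part 1.* Consider an ideal experiment in which the generator receives a fresh random row whenever it opens one. By Lemma 4, the ideal transcript has the law of ordinary sampling and is independent of $\psi$. Sampling the tables lazily couples the real and ideal experiments until some row is opened a second time. One response opens at most one row per table, so a single response is exact.

For $T$ responses, we bound the probability of a repetition in the ideal experiment. Fix a frame number $j$ and two responses. By Lemma 2 applied to the later response, their $j$th headers have the same label with probability at most $e^{-6\kappa P}$. Labels are functions of the transcript, so they are independent of $\psi$. Distinct labels therefore select the same row with probability $1/n$. A union bound gives total probability at most
$$\tfrac12mT^2\big(e^{-6\kappa P}+1/n\big)\le\delta.\qquad∎$$

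### 2.5 Robustness to substitutions, insertions and deletions

An editor can destroy any particular frame, but the budget does not suffice to destroy them all.

*Proof of Theorem 1, part 3.* Each frame has weight below $82\kappa P$. Among the frames that meet $y'$, all except possibly the first and last lie inside $y'$ and consist of $2P$ complete pieces. For large $C$ we have $hm'\ge328\kappa P$. Thus $y'$ contains at least
$$J=\Big\lceil\frac{hm'}{164\kappa P}\Big\rceil$$
such frames. Fix $J$ of them, and note that $m'/w\le J/4$.

Call one of these frames *faulty* if its header is short and more than $P/4$ of its body pieces are not green under the colorings that produced them.

Each call to the decoder uses a fresh coloring. The joint law of the pieces and their colors therefore factors over the pieces, with each factor depending on the past only through the text. So, given $Y=y$, the colors of the output pieces are independent and obey Lemma 4. It follows that frames are faulty independently, each with probability at most $2^Pe^{-2\kappa P}\le e^{-\kappa P}$. The probability that at least $J/4$ are faulty is at most
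$$2^Je^{-\kappa PJ/4}\le e^{-\kappa PJ/8}\le e^{-hm'/1312}.$$

Suppose that fewer than $J/4$ frames are faulty. The rest of the argument is deterministic. Let $\tilde y$ contain a substring within distance $\varepsilon m'$ of $y'$, and use the splitting property to divide the edits among the pieces.

At most $m'/w$ of the $J$ frames have more than $w$ tokens, and at most $m'/w$ receive more than $\varepsilon w$ edits. Hence at least $J/4$ frames are not faulty, have at most $w$ tokens, and receive at most $k_*$ edits.

Consider such a frame. Its header is short, and its label lies in $\mathcal L(\tilde y)$ by Lemma 3. At most $P/4$ of its body pieces are not green, and at most $k_*\le P/4$ are edited. So at least $P/2$ green pieces appear intact and in order in a window of at most $w+k_*\le2w$ tokens. The frame's row therefore matches $\tilde y$.

Distinct frames use distinct tables, so $S\ge J/4$ and $\hat p\le e^{-hm'/656}$. ∎

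## 3 Discussion

For uniformly random keys, Theorems 1 and 2 answer the question of [KTHL23]. Statistical distortion-freeness and robustness to a constant edit rate force a detection cost polynomial in the number of responses. The exponent can nevertheless be made proportional to the edit rate.

### 3.1 Trade-offs among watermarks

The lower bound can be avoided by changing the setting. One option is to protect only against computationally bounded users, as pseudorandom codes do. Another is to give the detector a data structure computed from the key, which Theorem 2 does not cover. For binary text of length $O(\log T)$, for example, a table of all the detector's answers has size $\mathrm{poly}(T)$ and reduces detection to one lookup.

Our watermark also has a cost that [KTHL23] avoids. It makes $\mathrm{poly}(1/h)$ model calls per token and uses a partition whose size depends on $\varepsilon$. Both are bounded independently of $T$, but our constants are far too large for deployment, and we report no experiments.

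### 3.2 Open questions

For unrestricted generators, our exponents differ by a factor of order $\ln(e/h)$. We do not know whether a generator that reads much of the key can save this factor. It also remains to find a partition as in Lemma 1 that can be evaluated in time polynomial in $b$.

## A Analysis of labels

### A.1 Proof of Lemma 1

On $\Sigma^b$, the function $d=\mathrm{ed}/2$ is an integer-valued metric. If $\mathcal N(z,k)$ is nonempty, choose $x_0\in\Sigma^b$ with $\mathrm{ed}(x_0,z)\le k$. Every other $x\in\Sigma^b$ with $\mathrm{ed}(x,z)\le k$ then has $d(x,x_0)\le k$. For property 2 it thus suffices to count the values of $\pi$ on a $d$-ball of radius $k$.

Let $V(r)$ be the largest size of a $d$-ball of radius $r$. Deleting $r$ symbols and inserting $r$ symbols shows that $V(r)\le\binom br^2q^r$ for $r\le b$. For $r>b$ we have $V(r)\le q^r$. Put
$$\eta=\frac h{10^4\kappa},\qquad R=\lfloor\eta b\rfloor,\qquad D=(2e/\eta)^2q\le e^{30\kappa}.$$

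If $R=0$, then $b<1/\eta$ and $V(k)\le D^k$, so the identity map works. Assume now that $R\ge1$. Then $R\ge\eta b/2$, and the bound $\binom br\le(eb/r)^r$ gives
$$V(r)\le D^r\qquad\text{for all integers }r\ge R. \tag{4}$$

**The partition.** Let $\beta=D^3$. Give each $z\in\Sigma^b$ an independent shift $\Delta_z\in\{0,\dots,R\}$ with $\mathbb P(\Delta_z\ge j)=\beta^{-j}$ for $0\le j\le R$. Let $\pi(x)$ maximize $\Delta_z-d(x,z)$ over $z$, with ties broken lexicographically.

The choice $z=x$ scores at least $0$, so $d(x,\pi(x))\le R$. Every fiber therefore has size at most $D^R\le e^{30\kappa\eta b}\le e^{hb/100}$. This proves property 1.

**Choosing the shifts.** For $x_0\in\Sigma^b$ and an integer $t\in[-2R,R+1]$, define
$$X_t=\#\{z:\Delta_z-d(x_0,z)\ge t\},\qquad\mu_t=\mathbb EX_t .$$
We have $\mathbb P(\Delta_z\ge j-1)\le\beta\,\mathbb P(\Delta_z\ge j)$ for every integer $j\ne R+1$. For $j=R+1$, the left side equals $\beta^{-R}$.

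Apply this with $j=t+d(x_0,z)$, where $t>-2R$. The exceptional points $z$ satisfy $d(x_0,z)=R+1-t\le3R$, so by (4) there are at most $\beta^R$ of them. Thus $\mu_{t-1}\le\beta\mu_t+1$, and hence
$$\mu_{t-1}+1\le\beta(\mu_t+1). \tag{5}$$

Let $\Gamma=\ln(4q^b(3R+2))=O(\kappa b)$. Since $X_t$ is a sum of independent indicators,
$$\mathbb P(X_t=0)\le e^{-\mu_t},\qquad\mathbb P(X_t\ge2\mu_t+\Gamma)\le e^{(e-1)\mu_t-2\mu_t-\Gamma}\le e^{-\Gamma}.$$
By a union bound, with probability at least $1/2$ every pair $(x_0,t)$ satisfies
$$X_t\le2\mu_t+\Gamma,\qquad\text{and}\qquad X_t=0\ \Rightarrow\ \mu_t\le\Gamma. \tag{6}$$
Fix shifts for which this holds.

**Counting cells.** Consider the ball of radius $k$ around $x_0$. If $k>R$, its image under $\pi$ lies within distance $2k$ of $x_0$, so it has size at most $D^{2k}$.

If $k\le R$, let $t^*=\max_z(\Delta_z-d(x_0,z))\in[0,R]$. For $x$ in the ball, two applications of the triangle inequality give
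$$\Delta_{\pi(x)}-d(x_0,\pi(x))\ \ge\ \max_z(\Delta_z-d(x,z))-k\ \ge\ t^*-2k .$$
The image therefore has size at most $X_{t^*-2k}$. Since $X_{t^*+1}=0$, we have $\mu_{t^*+1}\le\Gamma$. Now (5) and (6) give
$$X_{t^*-2k}\le2\beta^{2k+1}(\Gamma+1)+\Gamma\le b\,e^{O(\kappa(k+1))}.\qquad∎$$

We have $b\le\lceil\varepsilon^{-2}\rceil$ and $q\le8e/h\le8e/\varepsilon$. Exhaustive search therefore finds shifts satisfying (6), and tabulates $\pi$, in time $C_\varepsilon$.

### A.2 Proof of Lemma 2

Let a token have conditional probability $e^{-s}$, and put $\zeta=e^{-\kappa}/2\ge2/q$. For uniform $g\in\mathcal G$, the expected probability of the token's hash class is at most $\zeta+(1-\zeta)e^{-s}$. By Jensen's inequality, the token's term in (1) has mean at least
$$\varphi(s)=-\ln\big(\zeta+(1-\zeta)e^{-s}\big).$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(\kappa)\ge\kappa-\ln(3/2)\ge\kappa/2$. Hence $\varphi(s)\ge\frac12\min\{s,\kappa\}$. A short header has weight at least $40\kappa P$, so some $g$ satisfies (1).

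Now fix a label, which fixes $g$ and $\lambda$, and fix $x\in\Sigma^\lambda$. Sample the next $\lambda$ tokens $Y_1,\dots,Y_\lambda$ from the model. Suppressing the earlier text in the notation, consider
$$\prod_{i=1}^{\lambda}\frac{\mathbf 1\{g(Y_i)=x_i\}}{p(g^{-1}(x_i)\mid Y_{<i})},$$
with $0/0=0$. Each factor has conditional mean at most $1$, so the product has mean at most $1$. If the header hashes to $x$ and $g$ is faithful for it, the product is at least $e^{20\kappa P}$. By Markov's inequality, this event has probability at most $e^{-20\kappa P}$.

The label has $B\le2w/b$ chunks. By Lemma 1, the number of strings $x$ consistent with it is at most $e^{hbB/100}\le e^{hw/50}\le e^{14\kappa P}$. A union bound over these strings finishes the proof. ∎

### A.3 Proof of Lemma 3

Suppose a short header is within distance $k_*$ of a substring $z$ of $\tilde y$. Applying $g$ does not increase edit distance. By the splitting property, $g(z)=z^1\cdots z^B$, where $z^i$ is at distance $k_i$ from the $i$th unpadded chunk and $\sum_ik_i\le k_*$. In particular, the two lengths differ by at most $k_i$. Append to $z^B$ the same padding as to the last chunk. Then $\pi(x^i)\in\mathcal N(z^i,k_i)$ for every $i$.

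We form the list by enumerating the following choices.

- The map $g$, the length $\lambda$ and the start of $z$: at most $|\mathcal G|\,w\,(2m+1)$ choices.
- The numbers $k_i$: at most $2^{k_*+B}$ choices.
- The lengths of the $z^i$: at most $\prod_i(2k_i+1)\le3^{k_*}$ choices.
- An element of each $\mathcal N(z^i,k_i)$: at most $b^Be^{O(\kappa(k_*+B))}$ choices, by Lemma 1.

If $b=\lfloor w\rfloor$, then $B=1$ and $b^B\le w$. Otherwise $b\ge\varepsilon^{-2}$, and both $B$ and $B\ln b$ are at most $2w/\sqrt b\le2\varepsilon w$. In either case the total number of choices is at most
$$|\mathcal G|\,m\,w^2\,e^{O(\kappa)}\,e^{O(\kappa\varepsilon w)}.$$
Since $\varepsilon w=656\rho P$ and $e^\kappa=e/h$, this gives (2). Each set $\mathcal N(z^i,k_i)$ can be computed by scanning $\Sigma^b$, which gives the time bound. ∎

## B Analysis of the decoder

### B.1 Proof of Lemma 4

Condition on the candidates. They take at most $M$ distinct values, so the colors of these values are independent. A standard exponential is at most $\tau$ with probability $\gamma$, so the $E_z$ are independent standard exponentials.

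The minimum of the variables $E_z/n_z$ is then exponential with mean $1/M$. It is independent of the minimizer, which equals $z$ with probability $n_z/M$. Averaging over $n_z\sim\mathrm{Bin}(M,\mu(z))$ gives $\mathbb P(Z=z)=\mu(z)$ and
$$\mathbb E[E_z\mid Z=z]=\frac{\mathbb E\,n_z^2}{M^2\mu(z)}\le\frac1M+\mu(z).$$
For a complete piece, the right side is at most $2e^{-40\kappa}$. A piece that is not green has $E_z>\tau\ge\gamma$. Markov's inequality bounds the conditional probability of this by $4e^{-10\kappa}\le e^{-8\kappa}$. ∎

### B.2 Proof of Lemma 5

There are at most $2m$ choices for the start of the window. The $P$ endpoints of the substrings form a nondecreasing sequence in $\{0,\dots,\lfloor2w\rfloor\}$, which leaves at most
$$\binom{\lfloor2w\rfloor+P}{P}\le(3ew/P)^P$$
choices. There are at most $2^P$ choices of colorings.

Each combined choice succeeds with probability $\gamma^{P/2}\le e^{-15\kappa P}$, because it uses distinct colorings. Finally, $6ew/P=3936\,\kappa e^\kappa\le e^{10\kappa}$, so a union bound gives the claim. ∎

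## C Proof of Theorem 2

We first reveal the key bits that the detector often reads on ordinary text. There are too few of them to be correlated with all $T$ responses. We then show that, after random edits, the detector's remaining reads are too dispersed to find a watermark.

### C.1 The model and the attack

Take $L=2$ for part 1 and $L=\lfloor1/h\rfloor$ for part 2. In both cases $\ln L\le\kappa$. In the second case $L\ge8$ and $\ln L\ge\kappa/2$.

Let $n_0=\lceil hm/\ln L\rceil$. The hypotheses on $h$ and $m$ give $n_0\le2hm/\ln L$ and $n_0L\le m$. The model outputs $n_0$ independent blocks of length $L$, followed by zeros. Each block has a single $1$ in a uniformly random position.

The values $\ln(1/p(y_i\mid y_{<i}))$ in a block sum to $\ln L\le\kappa$, so none is clipped and every response is $h$-rich. We identify responses with points of $\Omega=[L]^{n_0}$, which carries the uniform measure $\nu$.

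For $L=\lfloor1/h\rfloor$, any response can be turned into the all-zero text with $2n_0\le8hm/\kappa$ edits. Conditions (S) and (R) therefore force $\rho<8$. They also force $Q\ge1$.

Set $t=\varepsilon\ln L/(400h)\le1$. Let $W_t$ resample each block independently with probability $1-e^{-t}$. This channel preserves $\nu$, and it makes at most $2tn_0\le\varepsilon m/100$ edits in expectation. It thus exceeds the budget with probability at most $0.01$.

Apply (R) to the attack that uses $W_t$ when it is within budget and otherwise does nothing. It follows that each response, passed through $W_t$, is accepted with probability at least $0.94$.

We also write $W_t$ for the associated Markov operator, and take norms with respect to $\nu$. We need exponents $1\le r\le s$ such that
$$\|W_tf\|_s\le\|f\|_r\qquad\text{for all }f\ge0. \tag{7}$$
For $L=2$, the Bonami–Beckner inequality [OD14, Chapter 9] states that (7) holds with $s=2$ and $r=1+e^{-2t}$. For the second model we use larger exponents, obtained by the differentiation method of Gross [Gro75].

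**Lemma 6.** *If $\ln L\le\kappa$, then (7) holds with $r=2\kappa$ and $s=re^{t/4}$.*

*Proof.* Inequalities of the form (7) with $r\le s$ tensorize by Minkowski's inequality. So take $n_0=1$ and, by continuity, $f>0$.

Let $t$ vary, and put $\phi=W_tf$, $a=1/s$ and $\omega=\phi^s/\mathbb E\phi^s$. Then $\mathbb E\omega=1$ and $0<\omega\le L$. Using $\partial_t\phi=\mathbb E\phi-\phi$ and $s'=s/4$, we compute
$$\frac{d}{dt}\ln\|\phi\|_s=\frac a4\,\mathbb E[\omega\ln\omega]+\mathbb E[\omega^{1-a}]\,\mathbb E[\omega^a]-1 .$$

Consider the function
$$u\mapsto(1-a)u+a-u^{1-a}-\frac a4(u\ln u-u+1).$$
It vanishes at $u=1$, as does its derivative. Its second derivative is $\frac au\big((1-a)u^{-a}-\frac14\big)$. This is positive on $(0,L]$, because $a\le1/2$ and $L^{-a}\ge e^{-1/2}$. The function is therefore nonnegative on $(0,L]$.

Taking its expectation at $u=\omega$ gives $1-\mathbb E\omega^{1-a}\ge\frac a4\mathbb E[\omega\ln\omega]$. Since $\mathbb E\omega^a\le1$, the norm $\|\phi\|_s$ is nonincreasing in $t$. At $t=0$ it equals $\|f\|_r$. ∎

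### C.2 Two facts about adaptive algorithms

Let a randomized algorithm adaptively read distinct bits of a uniform string $\xi$. Let $f$ be its acceptance probability, and let $a_u$ be the probability that it reads bit $u$.

**Observation 1.** *If the bits in a fixed set $U$ are set arbitrarily and the others remain uniform, the algorithm accepts with probability at most $f+\sum_{u\in U}a_u$.*

*Proof.* Couple the two runs by using the same coins and the same bits outside $U$. They agree unless the run on the uniform string reads a bit of $U$. ∎

The next lemma is what allows us to handle unrestricted generators.

**Lemma 7.** *Suppose $f\le1/10$ and $\sum_ua_u^2\le1/(200j)$ for an integer $j\ge1$. Let $F(\xi)$ be the acceptance probability given $\xi$. Then $\mathbb P(F(\xi)\ge1/2)\le2^{-j}$.*

*Proof.* Charge $a_u$ for reading bit $u$. The expected total charge is $\sum_ua_u^2$. Modify the algorithm so that it halts and accepts just before any read that would take its total charge above $1/(20j)$.

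The modification can only increase $F$ and decrease the probability of each read. By Markov's inequality, the modified algorithm accepts with probability at most $1/5$.

Run $j$ copies of it in turn on the same $\xi$, with independent coins. Given the earlier runs, the bits they read have total charge at most $1/20$, and all other bits are uniform. By Observation 1, the next copy accepts with conditional probability at most $1/5+1/20=1/4$. Hence $\mathbb EF^j\le4^{-j}$, and Markov's inequality finishes the proof. ∎

### C.3 Revealing the frequently read bits

A *null run* is a run of the detector on a text drawn from $\nu$ independently of the key. Put $\theta=10^4Q/T$.

Reveal key bits one at a time by the following rule. If a null run reads some unrevealed bit with probability greater than $\theta$, conditionally on the values revealed so far, reveal the first such bit. Otherwise stop. Let $\sigma$ record the revealed positions and values. Given $\sigma$, the other bits are uniform.

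At each step, the selected bit is read by an independent null run on the same key with conditional probability greater than $\theta$. That run reads at most $Q$ bits. Summing over the steps shows that the expected number of revealed bits is at most $Q/\theta=T/10^4$. A record with $d$ revealed bits has probability $2^{-d}$, so the entropy $H(\sigma)$ is also at most $T/10^4$.

By (D), we can couple the responses $Y^1,\dots,Y^T$ with independent samples $\bar Y^1,\dots,\bar Y^T$ from $\nu$ so that the two sequences differ with probability at most $0.01$. Independence gives
$$\sum_iI(\bar Y^i;\sigma)\le I(\bar Y^1,\dots,\bar Y^T;\sigma)\le H(\sigma).$$
Some $i$ therefore has $I(\bar Y^i;\sigma)\le10^{-4}$. Write $Y=Y^i$. Pinsker's inequality and the coupling give
$$d_{\rm TV}\big(\mathrm{law}(Y,\sigma),\ \nu\otimes\mathrm{law}(\sigma)\big)\le0.02. \tag{8}$$

For each pair $(y,\sigma)$, consider the algorithm that applies $W_t$ to $y$ and then runs the detector, with the revealed bits fixed according to $\sigma$. When the unrevealed bits are uniform, let $f(y,\sigma)$ be its acceptance probability, and let $a_u(y,\sigma)$ be its probability of reading the unrevealed bit $u$.

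Write $\mathbb E_0$ for expectation under $\nu\otimes\mathrm{law}(\sigma)$. Condition (S) gives
$$\mathbb E_0f\le0.01. \tag{9}$$

For fixed $\sigma$, we have $a_u(\cdot,\sigma)=W_tg_u$, where $g_u(z)\in[0,1]$ is the conditional probability that the detector reads $u$ on the fixed text $z$. The stopping rule gives $\mathbb E_\nu g_u\le\theta$, and we also have $\sum_u\mathbb E_\nu g_u\le Q$. By (7),
$$\mathbb E_\nu a_u^s\le(\mathbb E_\nu g_u^r)^{s/r}\le(\mathbb E_\nu g_u)^{s/r}.$$
Summing over the unrevealed bits and averaging over $\sigma$, we obtain
$$\mathbb E_0\sum_ua_u^s\ \le\ A:=Q\,\theta^{s/r-1}. \tag{10}$$
Substituting the value of $\theta$ gives
$$Q=(T/10^4)^{1-r/s}A^{r/s}. \tag{11}$$
It remains to bound $A$ from below.

### C.4 Unrestricted generators

Take $L=2$, $s=2$, $r=1+e^{-2t}$ and $j=m+7$. Call $(y,\sigma)$ *good* if $f(y,\sigma)\le1/10$ and $\sum_ua_u(y,\sigma)^2\le1/(200j)$. By (8), (9), (10) and Markov's inequality,
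$$\mathbb P\big((Y,\sigma)\text{ is not good}\big)\le0.02+0.1+200jA .$$

Let $F_y(\xi)$ be the probability that the detector with key $\xi$ accepts $y$ after $W_t$. Condition on $\sigma$ and apply Lemma 7 to each of the at most $2^m$ texts $y$ for which $(y,\sigma)$ is good. Except with probability $2^{-7}$, all of them satisfy $F_y(\xi)<1/2$.

This conclusion holds however the generator chooses its output. Therefore
$$0.94\le\mathbb EF_Y(\xi)\le\tfrac12+2^{-7}+0.12+200jA,$$
and so $A\ge1/(800j)$. Also $1-r/s=(1-e^{-2t})/2\ge t/3$. Now (11) gives
$$Q\ge\frac{10^{-4}\,T^{t/3}}{800(m+7)},\qquad t=\frac{\varepsilon\ln2}{400h}.$$
This proves part 1.

### C.5 Generators that read few bits

Take $L=\lfloor1/h\rfloor$, $r=2\kappa$ and $s=re^{t/4}$. Condition on $\sigma$, on the generator's coins for the response $Y$, and on the at most $Q'$ bits it reads. This determines $Y$ and leaves all other key bits uniform. By Observation 1, the conditional acceptance probability is at most
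$$\min\Big\{1,\ f(Y,\sigma)+Q'\Big(\sum_ua_u(Y,\sigma)^s\Big)^{1/s}\Big\}.$$
This is a function of $(Y,\sigma)$ with values in $[0,1]$. By (8), (9), (10) and Jensen's inequality,
$$0.94\le0.02+0.01+Q'A^{1/s},$$
so $A\ge(2Q')^{-s}$.

Finally, $t\ge\rho/800$ and $1-r/s=1-e^{-t/4}\ge t/5$. Hence (11) gives
$$Q\ge10^{-4}\,T^{\rho/4000}\,(2Q')^{-2\kappa}.$$
This proves part 2. ∎
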